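# Approximate Dynamic Programming in Nearly Linear Time for Deterministic Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolation-based dynamic programming becomes both slower and less accurate when a continuous-time process is sampled faster. We show that neither loss is inherent in the control problem. We consider deterministic, discounted problems with Lipschitz dynamics and rewards, states in a $D$-dimensional torus, and actions in an $m$-dimensional cube, $m\ge1$. The proposed *fuzzy primal-dual iteration* reads the model on a state-action grid of spacing $\delta$. Its expected running time is linear in the number of grid points, up to a power of $\log(1/\delta)$ that depends on $D$. For every state, it returns guaranteed upper and lower bounds on the optimal value, and an open-loop action sequence that achieves the lower bound. If the discount rate exceeds the Lipschitz constant of the vector field, the bounds differ by $\mathrm O(\delta)$. The estimates are uniform in the sampling period and also hold in continuous time. Under the same condition on the discount rate, the complexity of computing the optimal value function to uniform accuracy $\varepsilon$ is therefore $\varepsilon^{-(D+m)}$, up to logarithmic factors. Without this condition, the same running time gives a Hölder error bound.

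*Key words:* approximate dynamic programming, fuzzy approximation, computational complexity, linear programming, Hamilton–Jacobi–Bellman equation.

## 1 Introduction

Approximate dynamic programming (DP) replaces a control problem with continuous states and actions by a finite computation. Fuzzy Q-iteration, due to Buşoniu, Ernst, De Schutter, and Babuška [7], is a representative method. It samples the model at the cores of $N$ membership functions (MFs) and at $M$ discrete actions, and alternates Bellman updates with interpolation. The analysis in [7] concerns the accuracy and cost of that algorithm. Behind it lies a question about all algorithms: how much computation does a given accuracy require?

This question is most pressing when the process is sampled quickly, so that $\tau=1-\gamma$ is small, where $\gamma$ is the discount factor. Value iteration then needs on the order of $1/\tau$ sweeps. Moreover, each interpolation acts as a small random displacement of the state, and these displacements accumulate. With triangular MFs on a regular grid, $D\ge2$, and $\tau\le\varepsilon$, accuracy $\varepsilon$ can require on the order of $\varepsilon^{-3D/2}$ cores or more (Section 6). Yet $\mathrm O(\varepsilon^{-D})$ numbers suffice to describe a Lipschitz value function to that accuracy.

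We give an algorithm that removes both losses, for deterministic Lipschitz problems on a torus with a cube of actions. In fixed dimensions, its expected cost is $NM$ times a polylogarithmic factor, for every $\tau$ and also in continuous time. When the discount rate exceeds the Lipschitz constant of the vector field, its error is proportional to the grid spacing, and no algorithm reaches the same accuracy faster by more than logarithmic factors. In that case, solving the control problem costs about as much as reading the model. No controllability, convexity, or differentiability is assumed.

The algorithm has three ingredients.

1. The MFs are B-splines of logarithmic order that overlap at each other's cores, which Requirement 1 of [7] excludes. Smoothing with them commutes almost exactly with translations. The Bellman inequalities can therefore be imposed on a grid without introducing artificial diffusion.
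2. The primal solution of these inequalities gives upper bounds on the optimal value. The dual solution defines a fuzzy controller, whose simulated trajectories give lower bounds. Comparing the two identifies the states that are not yet solved, and turns an average guarantee into a uniform one.
3. The inequalities are solved by a multirate method. Coarse choices between actions are revised often and fine choices rarely, so the full set of samples is visited only polylogarithmically many times.

Section 2 discusses earlier results, and Section 3 states the problem. The algorithm is given in Section 4 and analyzed in Section 5, where Theorems 2 and 3 are the main results. Section 6 compares it with fuzzy Q-iteration on an example, and Section 7 concludes.

## 2 Related work

Chow and Tsitsiklis [9] obtained a multigrid algorithm with optimal dependence on the accuracy for problems with Lipschitz transition densities. That assumption excludes deterministic systems. Belomestny [6] recently determined the query complexity of the value at one state, for non-expansive dynamics with two actions, up to constant factors in the exponent. Multilevel max-plus methods [1] achieve a lower cost under additional regularity, by concentrating on a neighborhood of optimal trajectories.

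Fuzzy Q-iteration belongs to the interpolative methods of [21] and is closely related to semi-Lagrangian schemes [13]. For monotone finite-difference schemes with Lipschitz data, the classical error bound is of order $\sqrt\delta$ [11]; see [8] for a recent sharpness result in the discounted case. Linear error bounds for a finite-horizon semi-Lagrangian scheme are reported in [2]. In the present setting, Proposition 1 excludes such a bound for triangular MFs. Non-monotone schemes have been analyzed by comparison with monotone ones [5]. We know of no earlier algorithm that attains the exponent $D+m$ under Lipschitz assumptions alone, uniformly in the sampling period.

Several of our tools are known. Approximate linear programming gives error bounds in a weighted 1-norm [12], as do polynomial relaxations in continuous time [16]. Perturbing the coefficients and smoothing a one-sided Bellman inequality is Krylov's technique [17]. Recovering trajectories from a smoothed flow is the idea behind the superposition principle [3, Ch. 8].

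Our solver uses Sherman's regularizer [20] in the form given in [14], an inequality of the type studied in [10], and reflected gradient steps [19]. Evaluating parts of an operator at different frequencies is known as sliding [18]. A general box–simplex solver [15], applied to our inequalities, would leave a factor $1/\tau$ in the running time. The multirate method removes this factor.

## 3 Deterministic control problems

The state space is $X=\mathbb R^D/\mathbb Z^D$ and the action space is $U=[0,1]^m$, with $m\ge1$. We write $|\cdot|$ for the maximum norm and for the distance it induces on $X$. For $\tau\in(0,1)$ and $\gamma=1-\tau$, problem $P_\tau$ has the dynamics and return

$$x_{k+1}=x_k+\tau g(x_k,u_k),\qquad \tau\sum_{k=0}^\infty\gamma^k r(x_k,u_k).\tag{1}$$

Problem $P_0$ has the dynamics $\dot x=g(x,u)$, with measurable controls, and the return $\int_0^\infty e^{-t}r(x,u)\,dt$. In both cases, $V^*(x)$ is the supremum of the return from $x$.

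In the notation of [7], $f=x+\tau g$ and $\rho=\tau r$. The normalization (1) measures time so that the discount rate is 1. It keeps $g$ and $r$ of constant size when a given process is sampled faster.

**Assumption 1 (Lipschitz continuity)** *There are known constants $L,G>0$ such that $0\le r\le1$, $|g|\le G$, and*

$$|g(x,u)-g(x',u')|\le L|x-x'|+G|u-u'|,$$
$$|r(x,u)-r(x',u')|\le|x-x'|+|u-u'|.$$

A cube of states that the dynamics leave invariant is also covered, after extending $g$ and $r$ by reflection and rescaling.

Errors will be expressed through

$$\omega(\delta)=\int_0^\infty e^{-t}\min\{1,\delta e^{Lt}\}\,dt\ \le\ \begin{cases}\delta/(1-L),&L<1,\\ \delta\,(1+\ln(1/\delta)),&L=1,\\ \delta^{1/L}\,L/(L-1),&L>1,\end{cases}\tag{2}$$

where $0<\delta\le1$. Note that $\omega(\delta)\ge\delta$. The condition $L<1$ is the usual one that guarantees a Lipschitz value function.

A *model call* returns $g(x,u)$ and $r(x,u)$. Model calls, real arithmetic, comparisons, rounding, exponentials, logarithms, and uniform random draws have unit cost. The constants denoted by $C$ or hidden in $\mathrm O(\cdot)$ depend only on $D,m,L,G$. The notation $\tilde{\mathrm O}(\cdot)$ also hides a factor $(\log(1/\delta))^{\mathrm O(D)}$. **Nothing hidden depends on $\tau$.**

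## 4 Fuzzy primal-dual iteration

Let $\delta\le1/8$ be a power of $1/2$. Let $Z\subset X$ be the regular grid of spacing $\delta$, with $N=\delta^{-D}$ points. The *cell* of $z\in Z$ is the half-open cube of side $\delta$ centered at $z$. Let $U_{\mathrm d}$ consist of the centers of the $M=\delta^{-m}$ dyadic subcubes of $U$ with side $\delta$. The model is called only on $Z\times U_{\mathrm d}$. Set

$$\Delta=(5+G/L)\,\omega(\delta)\ \ge\ 5\delta .$$

We assume $\tau\ge\delta$ until Section 5.3, which reduces the remaining cases to this one.

### 4.1 Membership functions

Let $p$ be the smallest integer $p\ge2$ for which

$$\zeta:=14D\,(2p)^D(2/\pi)^p\le\delta^2 .$$

Then $p=\mathrm O(\log(1/\delta))$. The cores $x_i$, $i=1,\dots,n$, form the regular grid of spacing $h=\delta/p$, so $n=Np^D$. Let $B$ be the $p$-fold convolution of the indicator function of $[-1/2,1/2]$. The MFs and their kernel are

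$$\phi_i(x)=\prod_{d=1}^D B\!\left(\frac{(x-x_i)_d}{h}\right),\qquad K(x,y)=\sum_i\phi_i(x)\phi_i(y).$$

We use the following standard properties:

- The MFs are nonnegative and sum to 1.
- Each $\phi_i$ vanishes where $|x-x_i|\ge\delta/2$, and has Lipschitz constant at most $D/h$.
- Each $\phi_i/h^D$ is a probability density. The mean of a function $J$ under it is denoted by $\langle J\rangle_i$.
- By symmetry, $\phi_j(x_i+d)=\phi_i(x_j-d)$ for every displacement $d$. In particular, $\sum_jK(x,x_j)=1$.

### 4.2 One round of the algorithm

The algorithm stores two bounds $V^-(z),V^+(z)\in[0,1]$ for each cell, and we regard $V^-$ and $V^+$ as piecewise constant functions on $X$. It also stores a *plan* for each cell, that is, a finite list of actions followed forever by a fixed default action.

A round starts with a number $E\in[32\Delta,1]$ such that $V^+-V^-\le E$. It works on the set $S$ of cells where $V^+-V^->E/2$. Define

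$$R=E+\Delta,\qquad \underline\theta_j=\langle V^-\rangle_j,\qquad \Theta=\prod_j[\underline\theta_j,\underline\theta_j+R],\qquad \nu_j=\frac1{|S|}\sum_{z\in S}K(z,x_j).$$

Let $\mathcal C$ be the set of triples $c=(i,z,u)$ with $z\in Z$, $|x_i-z|\le\delta$, and $u\in U_{\mathrm d}$. Thus $|\mathcal C|\le3^DnM$. For such a triple, write $x_c=x_i$, $d_c=\tau g(z,u)$, and $r_c=r(z,u)$. The approximator $W=\sum_j\theta_j\phi_j$ has the Bellman residuals

$$F_c(\theta)=r_c+\frac{\gamma W(x_c+d_c)-W(x_c)}{\tau}.$$

For $\theta\in\Theta$ and a probability distribution $\mu$ on $\mathcal C$, let

$$\mathcal L(\theta,\mu)=\sum_j\nu_j\theta_j+\sum_c\mu_cF_c(\theta).$$

The round first finds, by the method of Section 4.3, a pair $(\theta,\mu)$ such that

$$\max_{\mu'}\mathcal L(\theta,\mu')-\min_{\theta'\in\Theta}\mathcal L(\theta',\mu)\le\eta:=E/8.\tag{3}$$

The parameter $\theta$ gives, for each $z\in S$, the candidate upper bound

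$$\widehat V^+(z)=\sum_jK(z,x_j)\theta_j+\max_cF_c(\theta)+2\Delta.\tag{4}$$

The distribution $\mu$ gives a randomized fuzzy controller. The outflow, inflow, and surplus of rule $j$ are

$$\mathrm{out}_j=\frac1\tau\sum_c\mu_c\phi_j(x_c),\qquad \mathrm{in}_j=\frac1\tau\sum_c\mu_c\phi_j(x_c+d_c),\qquad \sigma_j=\nu_j+\gamma\,\mathrm{in}_j-\mathrm{out}_j .$$

Let $\sigma_j^+$ and $\sigma_j^-$ be the positive and negative parts of $\sigma_j$, and put $o_j=\mathrm{out}_j+\sigma_j^+$.

At a state $y$, the controller draws a rule $j$ with probability proportional to $\phi_j(y)o_j$. If all these weights vanish, it stops. Given $j$, it does one of the following:

- With probability $\sigma_j^+/o_j$, it stops.
- With probability $\mu_c\phi_j(x_c)/(\tau o_j)$, it selects the triple $c$, earns $\tau r_c$, and moves to $y+d_c$.

Stopping at $y$ earns $V^-(y)$. The *payoff* of a run is the discounted sum of its earnings.

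For each $z\in S$, the round simulates one run. It draws $j$ with probability $K(z,x_j)$, and then the initial state $y_0$ with density $\phi_j/h^D$. The run is forced to stop after $\bar k=\lceil\tau^{-1}\ln(1/\delta)\rceil$ steps. The candidate lower bound is

$$\widehat V^-(z)=\text{payoff}-\Delta.\tag{5}$$

The candidate plan consists of the actions of the selected triples, followed by the stored plan of the cell where the run stopped. The latter is attached by a pointer, and old plans are kept.

**Algorithm 1** Fuzzy primal-dual iteration

1. $V^-\leftarrow0$, $V^+\leftarrow1$, $E\leftarrow1$; all plans use the default action
2. **while** $E\ge32\Delta$ **do**
3. &emsp;**while** $S=\{z: V^+(z)-V^-(z)>E/2\}$ is nonempty **do**
4. &emsp;&emsp;compute $(\theta,\mu)$ satisfying (3), using Algorithm 2
5. &emsp;&emsp;compute (4), (5), and the candidate plan, for all $z\in S$
6. &emsp;&emsp;$V^+(z)\leftarrow\min\{V^+(z),\widehat V^+(z)\}$ for all $z\in S$
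7. &emsp;&emsp;wherever $\widehat V^-(z)>V^-(z)$, adopt $\widehat V^-(z)$ and its plan
8. &emsp;**end while**; $E\leftarrow E/2$
9. **end while**

**Output:** $V^-$, $V^+$, and the plans

### 4.3 The multirate solver

Write $\theta=\underline\theta+R\xi$ with $\xi\in[0,1]^n$. Then $F_c(\theta)=F_c(\underline\theta)+\alpha_c^{\mathrm T}\xi$, where

$$\alpha_{c,j}=\frac R\tau\big[\gamma\phi_j(x_c+d_c)-\phi_j(x_c)\big].$$

We arrange the triples in a forest with levels $l=0,\dots,\kappa$, where $\kappa=\lfloor\log_2(1/\tau)\rfloor$. A node of level $l$ is a triple $(i,z,Q)$, where $|x_i-z|\le\delta$ and $Q$ is a dyadic subcube of $U$ with side $2^l\delta$. Such cubes exist because $\tau\ge\delta$. The children of a node are obtained by subdividing $Q$. Let $\mathcal N_l$ be the set of nodes of level $l$. The leaves $\mathcal N_0$ are identified with $\mathcal C$, the roots are $\mathcal N_\kappa$, and

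$$|\mathcal N_l|=2^{-lm}|\mathcal C|.\tag{6}$$

Choose a leaf $c(v)$ below each node $v$. Put $a_v=\alpha_{c(v)}$ if $v$ is a root, and $a_v=\alpha_{c(v)}-\alpha_{c(v')}$ if $v$ has parent $v'$. Each $\alpha_c$ is then the sum of the vectors $a_v$ on the path from its root to $c$.

For a root, the entries of $a_v$ have absolute value at most $R/\tau\le2^{\kappa+1}R$. For any other node of level $l$, the Lipschitz bounds give $(R/\tau)(D/h)\,\tau G2^{l+1}\delta$. Hence

$$|a_{v,j}|\le A2^l\quad\text{for }v\in\mathcal N_l,\qquad A=2R(1+DGp).\tag{7}$$

For a root $v$, let $I_v$ contain the indices of the cores within $\delta/2$ of $x_{c(v)}$ or within $(G+\frac12)\delta$ of $x_{c(v)}+d_{c(v)}$. Every other node inherits the set of its root. Displacements below one root differ by at most $\tau G2^\kappa\delta\le G\delta$. Therefore every $a_v$ is supported in $I_v$, and

$$|I_v|\le s:=2\big((2G+1)p+1\big)^D .$$

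Let $\mu_v$ be the total mass of the leaves below $v$. For $w=(\xi,\mu)$ and $w'=(\xi',\mu')$, define

$$\ell(w)=R\nu^{\mathrm T}\xi-\sum_c\mu_cF_c(\underline\theta),\qquad \Omega_l(w,w')=\sum_{v\in\mathcal N_l}\big(\mu'_v\,a_v^{\mathrm T}\xi-\mu_v\,a_v^{\mathrm T}\xi'\big).$$

The form $\ell$ is linear, each $\Omega_l$ is bilinear and skew-symmetric, and

$$\mathcal L(\theta,\mu')-\mathcal L(\theta',\mu)=\ell(w-w')+\sum_l\Omega_l(w,w').\tag{8}$$

Level $l$ has the weight $\lambda_l=8A2^l$ and the regularizer

$$\psi_l(w)=\sum_{v\in\mathcal N_l}\mu_v\Big(\sum_{j\in I_v}\xi_j^2+11s\ln\mu_v\Big).$$

Its Bregman divergence is $\mathcal D_l(w',w)=\psi_l(w')-\psi_l(w)-\nabla\psi_l(w)^{\mathrm T}(w'-w)$.

The solver makes $T2^\kappa$ steps, where

$$T=\big\lceil200(\kappa+1)As\ln|\mathcal C|/\eta\big\rceil .$$

Since $R\le2E$, we have $T=\tilde{\mathrm O}(1)$. Level $l$ divides the steps into $T2^l$ consecutive *epochs*, each of length $2^{\kappa-l}$. Let $\bar w_l^{\,e}$ be the average iterate in epoch $e$ of level $l$. By convention, epochs $0$ and $-1$ consist of the single point $w_0$, which has $\xi=0$ and uniform $\mu$.

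**Algorithm 2** Multirate solver

1. **for** $t=1,\dots,T2^\kappa$ **do**
2. &emsp;for each level $l$, let $e_l$ be the epoch that contains $t$
3. &emsp;compute $w_t$, as described in Lemma 6, by minimizing over $w$

$$\ell(w)+\sum_l\Big[\Omega_l\big(w,\,2\bar w_l^{\,e_l-1}-\bar w_l^{\,e_l-2}\big)+\lambda_l\operatorname*{avg}_{t'\in\text{ epoch }e_l-1\text{ of level }l}\mathcal D_l(w,w_{t'})\Big]\tag{9}$$

4. **end for**

**Output:** the average $\bar w$ of all the iterates

The iterates are represented implicitly, because writing out $\mu$ at every step would be too expensive.

## 5 Analysis of fuzzy primal-dual iteration

Section 5.1 shows that a round produces valid bounds that are close on average. Section 5.2 analyzes the solver, and Section 5.3 treats short sampling periods. Section 5.4 combines these results and proves the matching lower bound. Assumption 1 is in force throughout.

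### 5.1 Bounds obtained in one round

**Lemma 1 (Translation invariance)** *For all $x,y,d$,*

$$|K(x+d,y+d)-K(x,y)|\le\zeta/(2p)^D .$$

*Both terms vanish if $|x-y|\ge\delta$.*

*Proof:* The second claim follows from the supports of the MFs. For the first, consider one coordinate in units of $h$, and let

$$k(d)=\sum_{i\in\mathbb Z}B(x+d-i)B(y+d-i).$$

This function is continuous and 1-periodic. Its Fourier coefficient of index $q$ is $\int_{\mathbb R}B(x+d)B(y+d)e^{-2\pi\mathrm iqd}\,\mathrm dd$. The modulus of this coefficient is at most $\int|\widehat B(t)||\widehat B(q-t)|\,dt$, where $\widehat B(t)=(\sin(\pi t)/(\pi t))^p$.

One of $|t|$ and $|q-t|$ is at least $|q|/2$, and $\int|\widehat B|\le1$ because $p\ge2$. For $q\ne0$, the modulus is therefore at most $2(2/(\pi|q|))^p$. Hence

$$|k(d)-k(0)|\le8(2/\pi)^p\sum_{q\ge1}q^{-2}\le14(2/\pi)^p .$$

The kernel $K$ is a product of $D$ such factors, each with values in $[0,1]$. □

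A *relaxed trajectory* is a sequence $(y_k,z_k,u_k)$ in $X\times X\times U$ such that $|z_k-y_k|\le2\delta$ and $y_{k+1}=y_k+\tau g(z_k,u_k)$. Its return is $\tau\sum_k\gamma^kr(z_k,u_k)$. It uses the velocity and reward of a nearby point, but its state is never rounded.

**Lemma 2 (Relaxed trajectories)** *Suppose that $|x-y_0|\le2\delta$ and $|u_k'-u_k|\le\delta$ for all $k$. Then the return of the actions $(u'_k)$ from $x$ differs from the return of the relaxed trajectory by at most $\Delta$.*

*Proof:* Let $\epsilon_k$ be the distance between the true and relaxed states at step $k$, and put $b=(2+G/L)\delta$. Assumption 1 gives $\epsilon_{k+1}\le\epsilon_k+\tau L(\epsilon_k+b)$. Thus $\epsilon_k+b\le(4+G/L)\delta(1+\tau L)^k$. The values of $r$ at step $k$ then differ by at most

$$\min\{1,\epsilon_k+3\delta\}\le(5+G/L)\min\{1,\delta(1+\tau L)^k\}.$$

Put $t_\tau=-\ln\gamma\ge\tau$. The integral of $e^{-t}$ over $[kt_\tau,(k+1)t_\tau]$ is $\tau\gamma^k$, and $(1+\tau L)^k\le e^{Lt}$ on this interval. Summing over $k$ proves the claim. □

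Say that the stored data are *valid* if, for every $x$, the plan of its cell has return at least $V^-(x)$ from $x$, and $V^*(x)\le V^+(x)$. Valid data satisfy $V^-\le V^*\le V^+$. The initial data are valid. In the next two lemmas, the round starts from valid data.

**Lemma 3 (Upper bounds)** *For every $z\in S$, we have $V^*\le\widehat V^+(z)$ on the cell of $z$. Moreover,*

$$\frac1{|S|}\sum_{z\in S}\widehat V^+(z)=\max_{\mu'}\mathcal L(\theta,\mu')+2\Delta .$$

*Proof:* The identity follows from the definition of $\nu$. For the bound, let $F=\max_cF_c(\theta)$ and

$$\overline W(y)=\sum_i\phi_i(y)W(x_i)=\sum_j\theta_jK(y,x_j).$$

Fix a state $y$ in the cell of some $z'$, and an action $u\in U_{\mathrm d}$. Put $d=\tau g(z',u)$. Whenever $\phi_i(y)>0$, the triple $(i,z',u)$ belongs to $\mathcal C$, so

$$W(x_i)\ge\tau r(z',u)+\gamma W(x_i+d)-\tau F .$$

Multiply by $\phi_i(y)$ and sum over $i$. By symmetry,

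$$\sum_i\phi_i(y)W(x_i+d)=\sum_j\theta_jK(y,x_j-d).$$

By Lemma 1, this differs from $\overline W(y+d)$ by at most $3\zeta$, because $|\theta_j|\le3$ and at most $(2p)^D$ indices contribute. Therefore

$$\overline W(y)\ge\tau r(z',u)+\gamma\overline W(y+d)-\tau F-3\zeta .$$

Now take any action sequence and round it to $U_{\mathrm d}$. Consider the relaxed trajectory from $y_0=z$ that uses the rounded actions, with $z_k$ the center of the cell of $y_k$. Summing the last inequality along it, with weights $\gamma^k$, bounds its return by $\overline W(z)+F+3\zeta/\tau$. Since $3\zeta/\tau\le3\delta\le\Delta$, Lemma 2 completes the proof. □

**Lemma 4 (Lower bounds)** *For every $z\in S$ and every outcome of the simulation, the candidate plan has return at least $\widehat V^-(z)$ from each state in the cell of $z$. Moreover,*

$$\frac1{|S|}\sum_{z\in S}\mathrm E\,\widehat V^-(z)\ge\min_{\theta'\in\Theta}\mathcal L(\theta',\mu)-2\Delta .$$

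*Proof:* If the controller selects $(i,z',u)$ at $y$ through rule $j$, then

$$|y-z'|\le|y-x_j|+|x_j-x_i|+|x_i-z'|\le2\delta .$$

After it stops, continue with the stored plan under the true dynamics. The result is a relaxed trajectory, whose return is at least the payoff because the data are valid. The initial state is within $3\delta/2$ of $z$, hence within $2\delta$ of every state in its cell. Lemma 2 proves the first claim.

Let $J(y)\in[0,1]$ be the expected payoff from $y$ without the forced stop. The same argument with $x=y_0=y$, which also applies to runs that never stop, gives $J\le V^*+\Delta\le V^-+R$. Consequently,

$$\langle J\rangle_j\le\underline\theta_j+R.\tag{10}$$

Conditioning on the first decision gives

$$\sum_jo_j\phi_j(y)J(y)=\frac1\tau\sum_c\mu_cK(x_c,y)\big[\tau r_c+\gamma J(y+d_c)\big]+\sum_j\sigma_j^+\phi_j(y)V^-(y).\tag{11}$$

If all the weights at $y$ vanish, both sides are zero. We integrate (11) with respect to $h^{-D}dy$. The integral of $K(x_c,y)$ is 1, and Lemma 1 gives

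$$h^{-D}\!\int K(x_c,y)J(y+d_c)\,dy\ \ge\ h^{-D}\!\int K(x_c+d_c,y+d_c)J(y+d_c)\,dy-\zeta .$$

The integral on the right equals $\sum_j\phi_j(x_c+d_c)\langle J\rangle_j$, including the factor $h^{-D}$. Hence

$$\sum_j(o_j-\gamma\,\mathrm{in}_j)\langle J\rangle_j\ge\sum_c\mu_cr_c+\sum_j\sigma_j^+\underline\theta_j-\zeta/\tau .$$

By definition, $o_j-\gamma\,\mathrm{in}_j=\nu_j+\sigma_j^-$. Using (10), we obtain

$$\sum_j\nu_j\langle J\rangle_j\ge\sum_c\mu_cr_c+\sum_j\big[\sigma_j^+\underline\theta_j-\sigma_j^-(\underline\theta_j+R)\big]-\zeta/\tau .$$

Since $\mathcal L(\theta',\mu)=\sum_c\mu_cr_c+\sum_j\sigma_j\theta_j'$, the right-hand side equals $\min_{\theta'}\mathcal L(\theta',\mu)-\zeta/\tau$. The left-hand side is the expected payoff without the forced stop, averaged over $S$. The forced stop changes it by at most $\gamma^{\bar k}\le\delta$. The claim follows from (5) and $\zeta/\tau+\delta\le\Delta$. □

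### 5.2 Convergence and cost of the solver

**Lemma 5 (Regularizer)** *Let $w,w',w''$ be feasible points with positive $\mu$-components. Then $\mathcal D_l(w',w)\ge0$, and*

$$|\Omega_l(w''-w',w'-w)|\le\frac{\lambda_l}2\big[\mathcal D_l(w',w)+\mathcal D_l(w'',w')\big].$$

*Proof:* Sums below run over $v\in\mathcal N_l$ and $j\in I_v$. Put $\beta_j=\xi_j'-\xi_j$ and $\chi_v=|\sqrt{\mu_v'}-\sqrt{\mu_v}|$. A direct computation gives

$$\mathcal D_l(w',w)=\sum_{v,j}\big[\mu_v'\beta_j^2+2\xi_j(\mu'_v-\mu_v)\beta_j\big]+11s\sum_v\mu_v'\ln\frac{\mu_v'}{\mu_v}.$$

The relative entropy in the last term is at least $\sum_v\chi_v^2$. We also have

$$|\mu_v'-\mu_v|=2\chi_v\sqrt{\min\{\mu_v,\mu_v'\}}+\chi_v^2.\tag{12}$$

Since $|\beta_j|\le1$, this implies $2|\mu'_v-\mu_v||\beta_j|\le\frac12\mu_v'\beta_j^2+10\chi_v^2$. Therefore

$$\mathcal D_l(w',w)\ge\tfrac12\sum_{v,j}\mu'_v\beta_j^2+s\sum_v\chi_v^2\ge0 .$$

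Using $\mu_v\le2\mu'_v+2\chi_v^2$, we deduce

$$\sum_{v,j}\max\{\mu_v,\mu_v'\}\beta_j^2+2s\sum_v\chi_v^2\le4\,\mathcal D_l(w',w).\tag{13}$$

Define $\beta'$ and $\chi'$ in the same way for the pair $w',w''$. By (12),

$$|\mu'_v-\mu_v||\beta_j'|\le\mu_v'\beta_j'^2+2\chi_v^2,\qquad|\mu''_v-\mu'_v||\beta_j|\le\mu_v'\beta_j^2+2\chi_v'^2 .$$

By (7), $|\Omega_l(w''-w',w'-w)|$ is at most $A2^l$ times the sum of the two left-hand sides over $v,j$. Applying (13) to both pairs gives the result, because $\lambda_l/2=4A2^l$. □

In particular, each $\psi_l$ is convex, and $\mathcal D_l(w',w)\ge0$ extends by continuity to all feasible $w'$.

**Lemma 6 (Implementation)** *Algorithm 2 can be executed in $\tilde{\mathrm O}\big(\sum_l2^l|\mathcal N_l|\big)$ operations, so that each $w_t$ has positive $\mu$-components and exactly minimizes (9) plus a term $\sum_{v\in\mathcal N_\kappa}\epsilon_{t,v}\mu_v$ with $|\epsilon_{t,v}|\le\eta/4$.*

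*Proof:* Put $\Lambda_l=\lambda_0+\dots+\lambda_l$ and $\Lambda=\Lambda_\kappa$. Up to a constant, (9) has the form

$$b^{\mathrm T}\xi+\sum_l\sum_{v\in\mathcal N_l}\mu_v(q_v+11s\lambda_l\ln\mu_v)+\Lambda\sum_{v\in\mathcal N_\kappa}\mu_v\sum_{j\in I_v}\xi_j^2.\tag{14}$$

The coefficients $q_v$ of level $l$, and the contribution of level $l$ to $b$, are constant during an epoch of that level. Let $m_j$ be the total mass of the roots $v$ with $j\in I_v$. Every $j$ belongs to at least one such set. The level-$l$ coefficients can be computed in $\mathrm O(s|\mathcal N_l|)$ operations from the averages of

$$\xi_j,\quad\xi_j^2,\quad m_j\xi_j,\qquad\text{and}\qquad\mu_v,\quad\ln\mu_v\quad(v\in\mathcal N_l)\tag{15}$$

over the preceding two epochs. Here we used $n\le|\mathcal N_l|$.

*Elimination of the lower levels.* Put $H_v=q_v$ for a leaf. For $v\in\mathcal N_l$ with $l\ge1$, put

$$H_v=q_v-11s\Lambda_{l-1}\ln\sum_{v'\text{ child of }v}\exp\Big(-\frac{H_{v'}}{11s\Lambda_{l-1}}\Big).$$

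By induction on $l$, the smallest contribution of $v$ and its descendants to the middle term of (14), given $\mu_v$, is $\mu_v(H_v+11s\Lambda_l\ln\mu_v)$. It is attained by splitting $\mu_v$ among the children in proportion to the displayed exponentials.

The share that a node of level $l$ receives from its parent thus depends only on the coefficients of levels at most $l$. The epochs are nested, and lower levels have longer epochs. These shares, and the values $H_v$ of level $l$, therefore need to be computed only once per epoch of level $l$.

At the end of such an epoch, the averages of $\mu_v$ and $\ln\mu_v$ follow from the constant share and from the parent's averages over its last two epochs. The averages at the roots, and the first three averages in (15), are accumulated at every step. The output $\bar w$ is obtained from the epoch averages of level 0.

*The problem at the roots.* It remains to minimize

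$$b^{\mathrm T}\xi+\sum_{v\in\mathcal N_\kappa}\mu_v\Big(H_v+11s\Lambda\ln\mu_v+\Lambda\sum_{j\in I_v}\xi_j^2\Big).$$

Given $Y\in[0,s]^{\mathcal N_\kappa}$, compute successively

$$\mu_v\propto\exp\Big(-\frac{H_v+\Lambda Y_v}{11s\Lambda}\Big),\qquad\xi_j=\operatorname{clip}_{[0,1]}\Big(-\frac{b_j}{2\Lambda m_j}\Big),\qquad Y_v'=\sum_{j\in I_v}\xi_j^2 .$$

Suppose $Y$ changes by at most $\epsilon$ in the maximum norm. Then each $\ln m_j$ changes by at most $2\epsilon/(11s)$, and each $\xi_j^2$ by at most $4\epsilon/(11s)$. So $Y\mapsto Y'$ is a contraction with factor $4/11$. After $\mathrm O(\log(s\Lambda/\eta))$ iterations, $|Y-Y'|\le\eta/(4\Lambda)$.

The resulting pair $(\xi,\mu)$ satisfies the first-order optimality conditions exactly when $H_v$ is replaced by $H_v+\Lambda(Y_v-Y_v')$. By convexity, it minimizes the perturbed objective, as required.

Each step costs $\tilde{\mathrm O}(|\mathcal N_\kappa|)$, and each epoch of level $l$ costs a further $\tilde{\mathrm O}(|\mathcal N_l|)$. There are $T2^\kappa$ steps and $T2^l$ such epochs, with $T=\tilde{\mathrm O}(1)$. □

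**Theorem 1 (Convergence of the multirate solver)** *For $\delta\le\tau<1$ and $m\ge1$, Algorithm 2 returns a pair satisfying (3) in $\tilde{\mathrm O}(NM)$ operations.*

*Proof:* By (6), $2^l|\mathcal N_l|\le|\mathcal C|=\tilde{\mathrm O}(NM)$, so Lemma 6 gives the cost.

Fix a feasible $w$. The optimality condition for $w_t$ and the three-point identity for Bregman divergences give

$$\begin{aligned}&\ell(w_t-w)+\sum_l\Omega_l\big(w_t-w,\,2\bar w_l^{\,e_l-1}-\bar w_l^{\,e_l-2}\big)\\&\quad\le\frac\eta2+\sum_l\lambda_l\Big[\operatorname*{avg}_{t'}\mathcal D_l(w,w_{t'})-\mathcal D_l(w,w_t)-\operatorname*{avg}_{t'}\mathcal D_l(w_t,w_{t'})\Big],\end{aligned}\tag{16}$$

where $t'$ ranges over the preceding epoch of level $l$. The term $\eta/2$ accounts for the perturbation in Lemma 6.

We average (16) over all $t$ and treat each level separately. Fix $l$, omit it from $\bar w_l^{\,e}$, and write $T_l=T2^l$ and $d^e=\bar w^e-\bar w^{e-1}$. Let $\Gamma^e$ be the average of $\mathcal D_l(w_t,w_{t'})$ over $t$ in epoch $e$ and $t'$ in epoch $e-1$. Thus $d^0=0$ and $\Gamma^0=0$.

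The first two divergences in (16) telescope over the epochs. The contribution of level $l$ to the averaged right-hand side is therefore at most

$$\frac{\lambda_l}{T_l}\Big[\mathcal D_l(w,w_0)-\sum_{e=1}^{T_l}\Gamma^e\Big].\tag{17}$$

On the left-hand side, $2\bar w^{e-1}-\bar w^{e-2}=\bar w^e-d^e+d^{e-1}$. By skew-symmetry, the average over epoch $e$ of the level-$l$ term equals

$$\Omega_l(\bar w^e,w)-\Omega_l(\bar w^e-w,d^e)+\Omega_l(\bar w^{e-1}-w,d^{e-1})+\Omega_l(d^e,d^{e-1}).$$

The two middle terms telescope. By (7), the single term that remains has absolute value at most $4As2^l$.

For the last term, note that

$$\Omega_l(w''-w',w'-w)=\Omega_l(w'',w')-\Omega_l(w'',w)+\Omega_l(w',w)$$

is affine in each of its three arguments. Averaging Lemma 5 over independent choices of iterates from three consecutive epochs thus gives

$$|\Omega_l(d^e,d^{e-1})|\le\tfrac12\lambda_l(\Gamma^{e-1}+\Gamma^e).$$

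The sum of these bounds is absorbed by the negative terms in (17). Collecting the levels, we obtain

$$\ell(\bar w-w)+\sum_l\Omega_l(\bar w,w)\le\frac\eta2+\sum_l\frac{\lambda_l\mathcal D_l(w,w_0)+4As2^l}{T2^l}.$$

Finally, $\mathcal D_l(w,w_0)\le s+11s\ln|\mathcal C|$. The right-hand side is therefore at most $\eta/2+100(\kappa+1)As\ln|\mathcal C|/T\le\eta$. Since $w$ was arbitrary, (8) gives (3). □

### 5.3 Short sampling periods and continuous time

For $0<\tau<\delta$, let $q$ be the smallest integer such that $\tau':=1-\gamma^q\ge\delta$. For $\tau=0$, let $\tau'=\delta$. In both cases $\delta\le\tau'<2\delta$. An action sequence for $P_{\tau'}$ is used in $P_\tau$ by *holding* each action for $q$ steps, or for the time $t_{\tau'}=-\ln(1-\tau')$ if $\tau=0$.

We use the following theorem of Bárány and Grinberg [4]. Let $A_0,A_1,\dots$ be compact subsets of the unit ball of a $d$-dimensional normed space, each containing 0 in its convex hull. Then one can select one vector from each $A_k$ so that all partial sums have norm at most $2d$.

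**Lemma 7 (Change of sampling period)** *Let $0\le\tau<\delta$. From any initial state, the return of an action sequence in $P_{\tau'}$ and the return of the held sequence in $P_\tau$ differ by at most $C\omega(\delta)$. The optimal value functions of the two problems also differ by at most $C\omega(\delta)$.*

*Proof:* Lift trajectories to $\mathbb R^D$. For $\tau>0$, regard the states and actions of $P_\tau$ as functions of time that are constant on each interval $[kt_\tau,(k+1)t_\tau)$. Do the same for $P_{\tau'}$. Every return is then exactly $\int_0^\infty e^{-t}r(x,u)\,dt$.

Call $x(\cdot)$ an approximate solution for $u(\cdot)$ if

$$\Big|x(t)-x(0)-\int_0^tg(x,u)\Big|\le C\delta(1+t)\quad\text{for all }t\ge0.\tag{18}$$

For a trajectory of $P_\tau$ with $0<\tau\le1/2$, the left-hand side is at most

$$G\big(t_\tau+(1-\tau/t_\tau)\,t\big)\le2G\tau(1+t).$$

For $\tau=0$ it vanishes. The trajectories of both problems are therefore approximate solutions.

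By Gronwall's inequality, two approximate solutions with the same control and initial state differ by at most $C\delta e^{Lt}$ at time $t$. Their returns thus differ by at most $C\omega(\delta)$. This proves the first claim, and one of the two inequalities between the optimal values.

For the other inequality, take any trajectory $(x,u)$ of $P_\tau$. Divide time into blocks of length $t_{\tau'}\le4\delta$. On block $k$, the state stays within $4G\delta$ of its initial value $\bar x_k$. The block average of $(g,r)(\bar x_k,u(t))$ lies in the convex hull of the compact set $(g,r)(\bar x_k,U)\subset\mathbb R^{D+1}$.

Apply the Bárány–Grinberg theorem to these sets, after subtracting the block averages and rescaling. It yields a control $\tilde u$, constant on each block, such that

$$\Big|\int_0^t\big[(g,r)(x,\tilde u)-(g,r)(x,u)\big]\Big|\le C\delta(1+t).$$

Here the partial sums and the last incomplete block contribute $C\delta$, and replacing $\bar x_k$ by $x(t)$ contributes $C\delta t$.

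By the first $D$ components of this estimate, $x$ is an approximate solution for $\tilde u$. By the last component and an integration by parts, replacing $u$ by $\tilde u$ changes $\int e^{-t}r(x,u)\,dt$ by at most $C\delta$. Comparing $x$ with the trajectory of $P_{\tau'}$ under $\tilde u$ completes the proof. □

For $\tau<\delta$, fuzzy primal-dual iteration consists of running Algorithm 1 on $P_{\tau'}$, holding the actions of the plans, and moving both bounds outward by the amount in Lemma 7.

### 5.4 Computational complexity

**Theorem 2 (Accuracy in nearly linear time)** *Let Assumption 1 hold with $m\ge1$, let $0\le\tau<1$, and let $\delta\le1/8$ be a power of $1/2$. Fuzzy primal-dual iteration makes $NM=\delta^{-(D+m)}$ model calls and an expected number of $\tilde{\mathrm O}(NM)$ operations. Its output always satisfies*

$$V^-(x)\le V^*(x)\le V^+(x)\le V^-(x)+C\omega(\delta)\qquad\text{for all }x\in X.$$

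*From every $x$, the plan of its cell has return at least $V^-(x)$. The constants do not depend on $\tau$.*

*Proof:* By Lemma 7, we may assume $\tau\ge\delta$. By Lemmas 3 and 4, every round preserves validity. Each time $E$ is halved, the inequality $V^+-V^-\le E$ holds for its new value. On termination, therefore, $V^+-V^-<32\Delta$.

Consider one round, conditionally on the preceding ones. Each difference $\widehat V^+(z)-\widehat V^-(z)$ is nonnegative, because both bounds are valid. By Lemmas 3 and 4 and by (3),

$$\frac1{|S|}\sum_{z\in S}\mathrm E\big[\widehat V^+(z)-\widehat V^-(z)\big]\le\frac E8+4\Delta\le\frac E4 .$$

A cell remains in $S$ only if its difference exceeds $E/2$, and no cell enters $S$ while $E$ is fixed. By Markov's inequality, each round at least halves the expected size of $S$. The probability that $S$ is nonempty after $k$ rounds is thus at most $N2^{-k}$. Each value of $E$ takes $\mathrm O(\log N)$ rounds in expectation, and there are $\mathrm O(\log(1/\delta))$ such values.

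It remains to bound the cost of a round. The numbers $\underline\theta_j$ are computed from integrals of B-splines over cells, at a cost of $\tilde{\mathrm O}(1)$ each. Every triple involves $\tilde{\mathrm O}(1)$ MFs. Forming the inequalities, evaluating (4), and tabulating the cumulative probabilities of the controller therefore cost $\tilde{\mathrm O}(NM)$. So does the solver, by Theorem 1.

With these tables, one simulation step costs $\tilde{\mathrm O}(1)$. There are at most $N\bar k=\tilde{\mathrm O}(N/\delta)$ steps in a round, and $1/\delta\le M$. □

For $\tau>0$, the function $\tau r(x,u)+\gamma V^-(x+\tau g(x,u))$ approximates the optimal Q-function with the same accuracy.

**Theorem 3 (Optimal complexity)** *Fix $D,m\ge1$, $G>0$, and $0<L<1$. Consider randomized algorithms that access the problem through model calls and that, for every problem satisfying Assumption 1, output with probability at least $2/3$ a function within $\varepsilon$ of $V^*$ on all of $X$. For $0<\varepsilon\le1/12$ and every $\tau\in[0,1)$, the smallest worst-case expected cost of such an algorithm lies between*

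$$C^{-1}\varepsilon^{-(D+m)}\qquad\text{and}\qquad C\,\varepsilon^{-(D+m)}\big(\log(1/\varepsilon)\big)^{\mathrm O(D)}.$$

*Proof:* The upper bound follows from Theorem 2 and (2), with $\delta$ proportional to $\varepsilon$.

The lower bound is the usual hidden-bump argument. Let $g=0$, so that $V^*(x)=\max_ur(x,u)$. Place $\lfloor1/(6\varepsilon)\rfloor^{D+m}$ disjoint open cubes of side $6\varepsilon$ in $X\times U$. To the cube with center $(\bar x,\bar u)$, associate the reward

$$r(x,u)=\max\{0,\ 3\varepsilon-|(x,u)-(\bar x,\bar u)|\}.$$

Then $V^*(\bar x)=3\varepsilon$, so no output is correct both for this reward and for $r=0$.

Run the algorithm on the two rewards with the same random draws. The runs coincide until the cube is queried, and with probability at least $1/3$ both are correct. Hence the run on $r=0$ queries this cube with probability at least $1/3$. Summing over the cubes gives the bound. □

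**Remark 1 (Finite action sets)** If $U$ is an arbitrary set of $M$ actions, give each triple its own tree, consisting of a single path with $a_v=0$ below the root. The proofs of Theorems 1 and 2 apply with $|\mathcal N_l|=|\mathcal C|$ and without rounding of actions. They give the same accuracy at an expected cost of $\tilde{\mathrm O}(NM/\max\{\tau,\delta\})$.

## 6 Example: diagonal drift

The following example quantifies the classical numerical diffusion of interpolation. Let $D\ge2$, $0<\tau\le1/2$, and $a=\min\{1,\delta/(2\tau)\}$. Writing $x^{(1)},x^{(2)}$ for the first two coordinates, set

$$g(x,u)=(a,a,0,\dots,0),\qquad r(x,u)=\tfrac12\operatorname{dist}\big(x^{(1)}-x^{(2)},\mathbb Z\big).$$

Assumption 1 holds with $G=1$ and $L=1/2$. The trajectory from the origin stays on the diagonal, so $V^*(0)=0$.

**Proposition 1 (Error of fuzzy Q-iteration)** *Let $\delta\le2^{-8}$. On this problem, the limit of fuzzy Q-iteration with triangular MFs centered on $Z$ has an error at the origin of at least*

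$$2^{-8}\min\big\{\sqrt\delta,\ \delta/\sqrt{2\tau}\big\}.$$

*Proof:* The actions have no effect, and the interpolation weights define a Markov chain on $Z$. At each step, each of the first two coordinates advances by $\delta$ independently with probability $q=\tau a/\delta\le1/2$. The limit value at the origin is

$$\frac\tau2\sum_k\gamma^k\,\mathrm E\operatorname{dist}(\delta S_k,\mathbb Z),$$

where $S_k$ is a sum of $k$ independent symmetric variables in $\{-1,0,1\}$, each with variance $2q(1-q)$.

For $1/\tau\le k\le2/\tau$, the variance $\varsigma^2$ of $S_k$ satisfies $1\le a/\delta\le\varsigma^2\le4a/\delta$. Therefore $\mathrm ES_k^4\le3\varsigma^4+\varsigma^2\le4\varsigma^4$, and Hölder's inequality gives $\mathrm E|S_k|\ge\varsigma/2$. Since $\operatorname{dist}(t,\mathbb Z)\ge|t|-2t^2$ and $\delta\varsigma\le1/8$,

$$\mathrm E\operatorname{dist}(\delta S_k,\mathbb Z)\ge\delta\varsigma/4\ge\sqrt{a\delta}/4 .$$

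There are at least $1/(2\tau)$ such indices $k$, and $\gamma^k\ge1/16$ for each of them. Multiplying these bounds gives $2^{-8}\sqrt{a\delta}$. □

For $\tau\le\varepsilon$, this version of fuzzy Q-iteration can thus guarantee accuracy $\varepsilon$ only if $\delta=\mathrm O(\varepsilon^{3/2})$. It then needs at least on the order of $\varepsilon^{-3D/2}$ cores, before actions and sweeps are counted. Theorem 2 gives an error of $\mathrm O(\delta)$ on the same problem, from the same samples.

## 7 Conclusions and future work

Fuzzy primal-dual iteration solves deterministic Lipschitz control problems on a torus, with a cube of actions, in expected time nearly linear in the number of model samples. Its cost and error bounds do not deteriorate as the sampling period decreases. When the discount rate exceeds the Lipschitz constant of the vector field, it shows that the complexity of the problem is $\varepsilon^{-(D+m)}$, up to logarithmic factors.

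The result is asymptotic. The power of the logarithm grows with $D$, and the algorithm has not been tested numerically. The guaranteed controls are open-loop plans, so a static feedback with the same guarantee remains to be found. Optimality has not been shown for $L\ge1$ or for finite action sets. Active state constraints, stochastic dynamics, and two-player games are not covered. Games appear to need a different idea, because their Bellman inequalities are not convex.
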